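# A short proof of the minimax rates for mean change point testing with heavy tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chen, Wang and Yu (2026) determined, up to an iterated logarithm, the minimax rate for testing a sparse change in a high-dimensional mean under sub-Weibull or finite moment noise. We give a short, self-contained proof of their upper and lower bounds. One half of the data chooses a direction, and a univariate test is applied to the projection of the other half. The union bound over change locations then involves only scalar statistics, and Chebyshev's inequality suffices for it. The tails of the noise enter through one-dimensional moment calculations.

The argument covers both noise classes and all sparsity levels together. It also removes the iterated logarithmic gap: the minimax rate is the sum of the heavy-tailed rate for two observations and the Gaussian rate for $n$ observations. The test runs in linear time.

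## 1 Introduction

We observe a $p\times n$ matrix $X=\theta+E$, with $n\ge 2$ and columns $X_t=\theta_t+E_t$. The entries of $E$ are independent, with mean zero and variance one, and need not be identically distributed. The task is to test
$$
\mathrm H_0:\theta\in\Theta_0(p,n)\qquad\text{against}\qquad \mathrm H_1:\theta\in\Theta(p,n,s,\rho).
$$
Here $\Theta_0(p,n)$ consists of the matrices with equal columns. A matrix belongs to $\Theta(p,n,s,\rho)$ if, for some $1\le t_0\le n-1$, its first $t_0$ columns equal a vector $\mu_1$, its other columns equal a vector $\mu_2$, and
$$
\|\mu_1-\mu_2\|_0\le s,\qquad \frac{t_0(n-t_0)}{n}\|\mu_1-\mu_2\|^2\ge\rho^2 .
$$

**Definition 1 (Minimax testing rate).** For a class $\mathcal Q$ of laws of $E$ and a test $\phi$, let $\mathcal R_{\mathcal Q}(\rho,\phi)$ be the sum of the worst case Type I and Type II error probabilities. Each worst case is taken over both $\theta$ and the law of $E$. Put $\mathcal R_{\mathcal Q}(\rho):=\inf_\phi\mathcal R_{\mathcal Q}(\rho,\phi)$. Given $\varepsilon\in(0,1/2)$, we call $v^*_{\mathcal Q}$ the minimax testing rate if there are constants $c,C>0$, free of $(p,n,s)$, such that $\mathcal R_{\mathcal Q}(\rho)\le\varepsilon$ for $\rho^2\ge Cv^*_{\mathcal Q}$ and $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ for $\rho^2\le cv^*_{\mathcal Q}$.

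**Definition 2 (Noise classes).** Let $\zeta$ have mean zero and variance one. For $0<\alpha\le2$, its law is in $\mathcal G_{\alpha,K}$ if $\mathbb E\exp(|\zeta/K|^\alpha)\le2$. For $\alpha\ge2$, its law is in $\mathcal P_{\alpha,K}$ if $\mathbb E|\zeta/K|^\alpha\le1$. We write $\mathcal G^\otimes_{\alpha,K}$ and $\mathcal P^\otimes_{\alpha,K}$ for the laws of matrices with independent entries from these classes.

Throughout, $\mathcal Q$ is one of these two product classes and is assumed non-empty.

### 1.1 Main results and outline

Let $\ell:=\log\log(8n)$, which exceeds $1$. To treat the classes together, define a function $a$ on $[1,\infty)$ and an exponent $\nu$ by
$$
\bigl(a(x),\,\nu\bigr):=\begin{cases}\bigl(\log^{1/\alpha}(ex),\ 1/2\bigr),&\mathcal Q=\mathcal G^\otimes_{\alpha,K},\\[2pt] \bigl(x^{1/\alpha},\ (2/\alpha)\vee(1/2)\bigr),&\mathcal Q=\mathcal P^\otimes_{\alpha,K}.\end{cases}
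$$
Set
$$
v_{\rm tail}:=s\,a^2(p/s)\wedge p^{\nu},\qquad v_{\rm Gauss}:=s\log\Bigl(1+\frac{\sqrt{p\ell}}{s}\Bigr)+\ell .
$$

**Theorem 1.** *Let $n\ge2$ and $s\in\{1,\dots,p\}$.*

*(a) For every $K>0$ and $\varepsilon\in(0,1)$, there are a constant $C=C(\alpha,K,\varepsilon)$ and a test $\phi$, computable in $O(np)$ operations, such that $\mathcal R_{\mathcal Q}(\rho,\phi)\le\varepsilon$ whenever $\rho^2\ge C(v_{\rm tail}+v_{\rm Gauss})$.*

*(b) There are $K_\alpha,c>0$, depending only on $\alpha$, such that $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ whenever $K\ge K_\alpha$ and $\rho^2\le c(v_{\rm tail}+v_{\rm Gauss})$.*

The main result of Li et al. (2026, equations (6) and (7)) is that $v^*_{\mathcal Q}\asymp Lv_{\rm tail}+\ell$ for some $L$, with $1\le L\le\sqrt\ell$ for sub-Weibull noise and $1\le L\le\ell$ for finite moment noise. Their Theorems 1–6 give the more precise bounds in Table 1.

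| Class | Upper bound | Lower bound |
|---|---|---|
| $\mathcal G^\otimes_{\alpha,K}$ | $\{sa^2(p/s)\wedge\sqrt{p\ell}\}+\ell$ | $\{sa^2(p/s)\wedge\sqrt{p\ell^{\iota}}\}+\ell$ |
| $\mathcal P^\otimes_{\alpha,K}$, $\alpha\ge4$ | $\{sa^2(p/s)\wedge\ell\sqrt p\}+\ell$ | $\{sa^2(p/s)\wedge\sqrt{p\ell^{\iota}}\}+\ell$ |
| $\mathcal P^\otimes_{\alpha,K}$, $2\le\alpha<4$ | $\ell\,p^{2/\alpha}$ | $p^{2/\alpha}+\ell$ |

*Table 1: The bounds of Li et al. (2026), where $\iota=\mathbb 1\{s>\sqrt{p\ell}\}$. Their lower bounds assume that $K\ge K_\alpha$ and that $s$ exceeds an absolute constant.*

Theorem 1 implies every entry of the table. Indeed, $v_{\rm Gauss}\le\sqrt{p\ell}+\ell$, and the inequality $1+\sqrt{p\ell}/s\le(1+p/s)(1+\ell/s)$ gives $v_{\rm Gauss}\lesssim sa^2(p/s)+\ell$. Also, $v_{\rm Gauss}\ge\sqrt{p\ell}\,\log 2$ when $s>\sqrt{p\ell}$. Hence
$$
v_{\rm tail}+\iota\sqrt{p\ell}+\ell\ \lesssim\ v_{\rm tail}+v_{\rm Gauss}\ \lesssim\ \bigl\{sa^2(p/s)\wedge(p^\nu+\sqrt{p\ell})\bigr\}+\ell .
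$$

The theorem also identifies the rate where the table leaves it open. For example, take sub-Weibull noise, $s=\lfloor\sqrt p\rfloor$ and $2\le\ell\le\log p$. The table places the rate between $\sqrt p$ and $\sqrt{p\ell}$, and Theorem 1 shows that it is $\sqrt p\log\ell$.

Section 2 constructs the tests and states the propositions from which Theorem 1 follows. The proofs are in Appendix A, and Appendix B proves two standard auxiliary facts.

### 1.2 Relation to existing literature

The proof of Li et al. (2026) is the only earlier proof of the bounds in Table 1 that we know. It analyses four tests, one for each noise class and sparsity regime, and adds a fifth to obtain polynomial running time. Each test controls a high-dimensional statistic at about $\log n$ locations simultaneously. The tools include a sub-Weibull Hanson–Wright inequality, the Fuk–Nagaev inequality and a robust sparse mean estimator. Their lower bounds import two Gaussian results and a Fisher information bound on the Hellinger distance.

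None of these is needed here. Our projection test has the correct level whatever direction is chosen. The direction therefore has to be good only under the alternative, at one scale, and with constant probability. Markov's inequality is enough for that. The other tools are symmetrisation, the Chernoff bound for a sub-Gaussian variable and direct $\chi^2$ calculations.

The ingredients have precedents. Testing by splitting and projecting is developed by Kim and Ramdas (2024), and is applied to change points by Gao, Wang and Shao (2023). Wang and Samworth (2018) combine soft thresholding, projection and sample splitting to locate sparse changes. Kovács et al. (2024) and Li et al. (2026) split the sample to select coordinates. Cho and Li (2026) use inner products of truncated split-sample statistics for heavy-tailed regression changes. The dyadic grid and the pairing of observations come from Liu, Gao and Samworth (2021). Our majority vote is the median-of-means device (see Lugosi and Mendelson, 2019), which Li et al. (2026) apply to quadratic statistics.

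The quantity $v_{\rm Gauss}$ is the Gaussian rate of Liu, Gao and Samworth (2021). We reprove its lower bound with a multiscale prior like theirs and that of Gao, Han and Zhang (2020), using the second moment method of Ingster and Suslina (2003). The idea of hiding a sparse signal in the noise is due to Comminges et al. (2021), and our Proposition 5(iii) simplifies the version in Li et al. (2026). The gap closed here is discussed by Li et al. (2026, Section 2.3), who point to a similar gap for sub-Gaussian noise in Pilliat, Carpentier and Verzelen (2023).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of non-zero entries and $e_j$ for the $j$th coordinate vector. Minimum and maximum are denoted by $\wedge$ and $\vee$. Soft thresholding at level $b\ge0$ is the map $\eta_b(y):=\operatorname{sgn}(y)(|y|-b)_+$, applied to vectors entrywise. It is $1$-Lipschitz and satisfies $|\eta_b(y)-y|\le b$. The letters $\sigma,\sigma_i$ denote uniform random signs, independent of each other and of everything else. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $K$, and in the lower bounds only on $\alpha$.

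## 2 Testing under sub-Weibull and finite moment noise

For $1\le i,m\le n/2$, let
$$
Z_i:=\frac{X_i-X_{n+1-i}}{\sqrt2},\qquad Y_m:=\frac1{\sqrt m}\sum_{i=1}^mZ_i,\qquad \xi_m:=Y_m-\mathbb EY_m .
$$
The $Z_i$ are independent, with independent coordinates of variance one. Under the null they have mean zero. Under the alternative, put $t_*:=t_0\wedge(n-t_0)$ and $\mu:=(\mu_1-\mu_2)/\sqrt2$. Then
$$
\mathbb EZ_i=\mu\quad\text{for } i\le t_*,\qquad t_*\|\mu\|^2\ge\rho^2/2. \tag{1}
$$
We call the change *interior* if $t_*\ge2$, and an *endpoint* change if $t_*=1$.

### 2.1 Testing for interior changes

Let $\mathcal T:=\{1,2,4,\dots\}\cap[1,n/4]$. For $m\in\mathcal T$, let $G_m$ be the least element of $\{1,2,4,\dots\}$ that is at least $\log_2\log_2(4m)$. Then $G_m$ divides $m$, and
$$
G_m\le2\log_2\log_2(4m)\lesssim\ell. \tag{2}
$$

Fix $b\ge0$ and $r\ge8$. At scale $m$, the first $m$ differences define the direction
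$$
w_m:=\eta_b(Y_m)/\|\eta_b(Y_m)\|,
$$
with $w_m:=0$ if the denominator vanishes. Divide $\{m+1,\dots,2m\}$ into $G_m$ blocks $B_{m,g}$ of equal size, and set
$$
U_{m,g}:=\sqrt{G_m/m}\sum_{i\in B_{m,g}}\langle w_m,Z_i\rangle,\qquad g=1,\dots,G_m .
$$
The test $\phi_{{\rm proj},b}$ rejects if, for some $m\in\mathcal T$, at least half of the $U_{m,g}$ exceed $r$. When $n<4$ it never rejects, and there are no interior changes.

The tails of the noise affect our guarantee only through
$$
\tau_m(b):=\sup\ \mathbb E\,\eta_b^2\Bigl(\frac{\zeta_1+\dots+\zeta_{2m}}{\sqrt{2m}}\Bigr),
$$
where the supremum is over independent $\zeta_i$ with laws in the univariate noise class. That class is closed under a change of sign, so
$$
\mathbb E\|\eta_b(\xi_m)\|^2\le p\,\tau_m(b). \tag{3}
$$

**Proposition 2.** *The Type I error probability of $\phi_{{\rm proj},b}$ is at most $6/r$. Its Type II error probability against any interior change is at most $3/r$, provided that*
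$$
\rho^2\ge512\,r^2\max_{m\in\mathcal T}\Bigl\{sb^2+\sqrt{p\,G_m\tau_m(b)}+G_m\Bigr\}. \tag{4}
$$

Since $\tau_m(0)=1$, the choice $b=0$ already gives the dense rate $\sqrt{p\ell}+\ell$ for interior changes, using only two moments. The next result provides the other choices of $b$. Its part (b) is needed only to close the gap in Table 1.

**Proposition 3.** *(a) There is $C_1=C_1(\alpha,K)\ge1$ such that $b_s:=C_1a(p/s)$ satisfies $p\,\tau_m(b_s)\le sb_s^2$ for all $m\ge1$.*

*(b) For all $m\ge1$ and $b\ge0$, we have $\tau_m(b)\lesssim e^{-b^2/16}+m^{\nu-1}$.*

### 2.2 Testing for endpoint changes

When $t_*=1$, only $Z_1$ carries signal, so the sample cannot be split. There is also no union bound to take, and the usual norm statistics suffice. Both noise classes have bounded moments of order $2/\nu$. Lemma 6 therefore gives a constant $C_2=C_2(\alpha,K)\ge1$ such that
$$
\mathbb E\bigl|\|\xi_1\|^2-p\bigr|\le C_2p^\nu. \tag{5}
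$$
Define
$$
\phi_{\rm sparse}:=\mathbb 1\bigl\{\|\eta_{b_s}(Z_1)\|>rb_s\sqrt s\bigr\},\qquad \phi_{\rm dense}:=\mathbb 1\bigl\{\|Z_1\|^2-p>rC_2p^\nu\bigr\}.
$$

**Proposition 4.** *Each of these tests has Type I error probability at most $1/r$. Each has Type II error probability at most $2/r$ against any endpoint change, provided that $\rho^2\ge18r^2sb_s^2$ in the case of $\phi_{\rm sparse}$, and $\rho^2\ge32r^2C_2p^\nu$ in the case of $\phi_{\rm dense}$.*

### 2.3 Minimax optimality

The test in Theorem 1(a) takes $r=10/\varepsilon$ and is given by
$$
\phi:=\begin{cases}\phi_{{\rm proj},b}\vee\phi_{\rm sparse}\ \text{ with } b=b_s,&\text{if } sa^2(p/s)\le p^\nu,\\[2pt] \phi_{{\rm proj},b}\vee\phi_{\rm dense}\ \text{ with } b^2=32\log(1+\sqrt{p\ell}/s),&\text{otherwise.}\end{cases} \tag{6}
$$
Its optimality follows from three lower bounds.

**Proposition 5.** *There are $K_\alpha,c>0$, depending only on $\alpha$, such that $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ whenever $K\ge K_\alpha$ and $\rho^2\le cv$, in each of the following cases:*

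*(i) $v=v_{\rm Gauss}$;*

*(ii) $v=a^2(p)$;*

*(iii) $v=sa^2(p/s)\wedge\sqrt p$ and $s\ge32$.*

## 3 Discussion

Theorem 1 separates the two sources of difficulty in this problem. The term $v_{\rm tail}$ is the minimax rate when $n=2$, and the search over change locations adds only the Gaussian rate. Proposition 2 with $b=0$ also shows that the deterioration of the dense rate below four moments is caused entirely by the locations $t_0=1$ and $t_0=n-1$.

**Scope.** We have proved the minimax bounds of Li et al. (2026), and their attainability in polynomial time, with a different test. We have not analysed their particular statistics. Our test uses $s$, $\alpha$ and $K$, as do the tests behind Table 1. Their further results on adaptation to $s$ and on extended models are not treated here.

# Appendices

## A Proofs of results in Sections 1 and 2

### A.1 Proofs of upper bound results

We use two deterministic inequalities. Let $\delta\ne0$ be $s$-sparse and let $u:=\delta/\|\delta\|$, so that $\sum_j|u(j)|\le\sqrt s$. By the two properties of $\eta_b$ noted in Section 1.3, every $\xi\in\mathbb R^p$ satisfies
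$$
\langle\eta_b(\delta+\xi),u\rangle\ge\|\delta\|+\langle\xi,u\rangle-b\sqrt s,\qquad \|\eta_b(\delta+\xi)\|\le\|\delta\|+\|\eta_b(\xi)\|. \tag{7}
$$

#### A.1.1 Proof of Proposition 2

Suppose that $G$ independent events each have probability at most $r^{-2}$. A union bound over subsets of size $\lceil G/2\rceil$ gives
$$
\mathbb P(\text{at least half of them occur})\le(2/r)^G. \tag{8}
$$
Conditionally on $Z_1,\dots,Z_m$, the variables $U_{m,1},\dots,U_{m,G_m}$ are independent and have variance at most one.

**Null term.** The conditional means are zero. By Chebyshev's inequality and (8), the test rejects at scale $m=2^k$ with probability at most
$$
(2/r)^{G_m}\le(8/r)\,4^{-G_m}\le(8/r)(k+2)^{-2}.
$$
The sum over $k\ge0$ is at most $6/r$.

**Alternative term.** Choose $m\in\mathcal T$ with $2m\le t_*<4m$, and put $\delta:=\sqrt m\,\mu$. By (1) and (4), we have $Y_m=\delta+\xi_m$ and
$$
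\|\delta\|^2\ge\rho^2/8\ge64r^2\Bigl\{sb^2+\sqrt{pG_m\tau_m(b)}+G_m\Bigr\}. \tag{9}
$$
Since $\mathbb E\langle\xi_m,u\rangle^2=1$, Markov's inequality and (3) show that the event
$$
|\langle\xi_m,u\rangle|\le r,\qquad\|\eta_b(\xi_m)\|\le r\sqrt{p\tau_m(b)}
$$
has probability at least $1-2r^{-2}$. This event depends only on $Z_1,\dots,Z_m$. On it, (7) and (9) give
$$
\langle\eta_b(Y_m),\delta\rangle\ge\|\delta\|\bigl(\|\delta\|-r-b\sqrt s\bigr)\ge\frac{\|\delta\|^2}{2}
$$
and
$$
\sqrt{G_m}\,\|\eta_b(Y_m)\|\le\sqrt{G_m}\,\|\delta\|+r\sqrt{pG_m\tau_m(b)}\le\frac{\|\delta\|^2}{4r}.
$$
The conditional mean of each $U_{m,g}$ is $\langle w_m,\delta\rangle/\sqrt{G_m}$. This is the ratio of the two left-hand sides, so it is at least $2r$. Each event $\{U_{m,g}\le r\}$ thus has conditional probability at most $r^{-2}$. By (8), the Type II error probability is at most $2r^{-2}+2/r\le3/r$. ∎

#### A.1.2 Proof of Proposition 3

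Let $N:=2m$, let $\zeta_1,\dots,\zeta_N$ be independent with laws in the noise class, and put
$$
T:=N^{-1/2}\sum_{i=1}^N\sigma_i\zeta_i,\qquad V:=N^{-1}\sum_{i=1}^N\zeta_i^2 .
$$
The function $\eta_b^2$ is convex, so by Lemma 6 it suffices to bound $\mathbb E\eta_b^2(2T)$. Since $\cosh y\le e^{y^2/2}$, Lemma 7 applies conditionally on the $\zeta_i$ with $v=V$. This gives
$$
\mathbb E\,\eta_b^2(2T)\le16\,\mathbb E\bigl[Ve^{-b^2/(8V)}\bigr], \tag{10}
$$
where the integrand is read as zero when $V=0$.

**Part (a), finite moments.** Apply $e^{-y}\lesssim y^{1-\alpha/2}$ in (10). Jensen's inequality gives $\mathbb EV^{\alpha/2}\le K^\alpha$, so $\tau_m(b)\lesssim b^{2-\alpha}$. At $b=C_1(p/s)^{1/\alpha}$ with $C_1$ large, this yields $\tau_m(b)\le b^2s/p$.

**Part (a), sub-Weibull tails.** Let $b\ge1$, $\zeta_i':=\zeta_i\mathbb 1\{|\zeta_i|\le b\}$ and $v:=K^\alpha b^{2-\alpha}$. Then $(\zeta_i')^2/v\le|\zeta_i/K|^\alpha$, so $\mathbb E\exp\{(\zeta_i')^2/v\}\le2$. It follows that $\mathbb E(\zeta_i')^{2k}\le k!\,v^k$ for all integers $k\ge0$. As $(2k)!\ge2^k(k!)^2$,
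$$
\mathbb Ee^{\lambda\sigma_i\zeta_i'}\le\sum_{k\ge0}\frac{k!\,(\lambda^2v)^k}{(2k)!}\le e^{\lambda^2v/2}.
$$
Lemma 7 therefore applies to $T':=N^{-1/2}\sum_i\sigma_i\zeta_i'$. For the remainder, the Cauchy–Schwarz and Markov inequalities give
$$
\mathbb E(T-T')^2\le\max_i\bigl\{\mathbb E\zeta_i^4\cdot\mathbb P(|\zeta_i|>b)\bigr\}^{1/2}\lesssim e^{-(b/K)^\alpha/2}.
$$
Since $\eta_b^2(2T)\le2\eta_b^2(2T')+8(T-T')^2$, we obtain $\tau_m(b)\lesssim b^2e^{-(b/K)^\alpha/8}$. At $b=C_1\log^{1/\alpha}(ep/s)$ with $C_1$ large, this again yields $\tau_m(b)\le b^2s/p$.

**Part (b).** Considering $V\le2$ and $V>2$ separately shows that
$$
Ve^{-b^2/(8V)}\le2e^{-b^2/16}+2|V-1|.
$$
Lemma 6 gives $\mathbb E|V-1|\lesssim m^{\nu-1}$, and the claim follows from (10). ∎

#### A.1.3 Proof of Proposition 4

**Null term.** Here $Z_1=\xi_1$. Apply Markov's inequality, using (3) and Proposition 3(a) for $\phi_{\rm sparse}$, and (5) for $\phi_{\rm dense}$.

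**Alternative term.** Now $Z_1=\delta+\xi_1$, where $\delta:=\mu$ satisfies $\|\delta\|^2\ge\rho^2/2$. With probability at least $1-2/r$, both $|\langle\xi_1,u\rangle|\le r$ and $\|\xi_1\|^2-p\ge-rC_2p^\nu$. We work on this event.

For the sparse test, $\|\delta\|\ge3rb_s\sqrt s$ and $b_s\ge1$, so (7) gives
$$
\|\eta_{b_s}(Z_1)\|\ge\|\delta\|-r-b_s\sqrt s>rb_s\sqrt s .
$$
For the dense test, $\|\delta\|^2\ge16r^2C_2p^\nu\ge16r^2$, so
$$
\|Z_1\|^2-p\ge\|\delta\|^2-2r\|\delta\|-rC_2p^\nu\ge\|\delta\|^2/2-rC_2p^\nu>rC_2p^\nu .
$$
In each case the test rejects. ∎

#### A.1.4 Proof of Theorem 1(a)

When the signal conditions of Propositions 2 and 4 hold, the test (6) has Type I error probability at most $7/r$ and Type II error probability at most $3/r$. These sum to $\varepsilon$. The condition in Proposition 4 asks only that $\rho^2$ be at least a constant multiple of $r^2v_{\rm tail}$. It remains to bound the expression in braces in (4).

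If $sa^2(p/s)\le p^\nu$, then (2) and Proposition 3(a) bound it by a constant multiple of
$$
sb_s^2+\sqrt{sb_s^2\,\ell}+\ell\lesssim v_{\rm tail}+\ell .
$$

Otherwise $v_{\rm tail}=p^\nu$. Put $x:=\sqrt{p\ell}/s$, so that $e^{-b^2/16}=(1+x)^{-2}$. By (2) and Proposition 3(b), the expression is at most a constant multiple of
$$
s\log(1+x)+\frac{sx}{1+x}+\sqrt{p\,G_m\,m^{\nu-1}}+\ell .
$$
The second term is at most the first. If $\nu<1$, then $G_mm^{\nu-1}\lesssim1$ by (2), so the third term is $\lesssim\sqrt p\le p^\nu$. If $\nu=1$, it is $\lesssim\sqrt{p\ell}\le p^\nu+\ell$. In both cases the sum is $\lesssim v_{\rm tail}+v_{\rm Gauss}$.

Finally, scale $m$ takes $O(mp)$ operations, and $\sum_{m\in\mathcal T}m\le n$. ∎

### A.2 Proofs of lower bound results

Let $P_0$ be the law of $X$ when $\theta=0$, and let $P_1$ be its law when $\theta$ is random and independent of $E$. The two noise laws may differ, provided that both are in $\mathcal Q$. Bounding worst case errors below by average errors gives
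$$
\mathcal R_{\mathcal Q}(\rho)\ge1-\mathrm{TV}(P_0,P_1)-\mathbb P\{\theta\notin\Theta(p,n,s,\rho)\}. \tag{11}
$$
We use $\mathrm{TV}\le\sqrt{\chi^2}/2$, and the fact that applying a common random map cannot increase total variation distance.

#### A.2.1 Proof of Proposition 5

**Claim (i).** Take standard Gaussian noise, which is in the class when $K_\alpha$ is large enough. Put $N:=\lfloor\log_2n\rfloor$ and $\lambda:=\log(1+N/6)\asymp\ell$. Let $k$ be uniform on $\{0,\dots,N-1\}$, and let $\delta$ be an independent $s$-sparse random vector with non-negative entries and constant norm. Set
$$
\theta_t:=2^{-k/2}\,\delta\,\mathbb 1\{t\le2^k\}.
$$
Since $2^k\le n/2$, this matrix lies in the alternative whenever $\rho^2\le\|\delta\|^2/2$.

Let primes denote independent copies. For a Gaussian mixture, $\chi^2(P_1\|P_0)=\mathbb E\exp(\sum_t\langle\theta_t,\theta_t'\rangle)-1$. Convexity gives $e^{\gamma y}-1\le\gamma(e^y-1)$ for $0\le\gamma\le1$, and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. Hence
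$$
\chi^2(P_1\|P_0)=\mathbb E\exp\bigl(2^{-|k-k'|/2}\langle\delta,\delta'\rangle\bigr)-1\le\frac6N\bigl(\mathbb Ee^{\langle\delta,\delta'\rangle}-1\bigr).
$$
By (11), we conclude that $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ for $\rho^2\le\|\delta\|^2/2$, provided that $\mathbb Ee^{\langle\delta,\delta'\rangle}\le e^\lambda$.

The choice $\delta=\sqrt\lambda\,e_1$ gives the term $\ell$ of $v_{\rm Gauss}$. For the other term, let $d:=s\wedge\lfloor\sqrt{p\ell}\rfloor$, and take $d$ disjoint blocks of $\lfloor p/d\rfloor\ge p/(2d)$ coordinates. Choose one coordinate from each block, uniformly and independently. Let $\delta$ equal $h$ at these coordinates and zero elsewhere, where $h>0$ and $h^2=\log\{1+p\lambda/(2d^2)\}$. Then
$$
\mathbb Ee^{\langle\delta,\delta'\rangle}\le\Bigl\{1+\frac{2d}{p}\bigl(e^{h^2}-1\bigr)\Bigr\}^d=(1+\lambda/d)^d\le e^\lambda
$$
and
$$
\|\delta\|^2=dh^2\gtrsim d\log(1+p\ell/d^2)\gtrsim s\log(1+\sqrt{p\ell}/s).
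$$
The last step is immediate if $s\le\sqrt{p\ell}$, since then $d=s$. Otherwise both sides are of order $\sqrt{p\ell}$. The better of the two choices of $\delta$ proves the claim.

**A noise law for claims (ii) and (iii).** Let $\Lambda_q$ be the symmetric law on $\{-1,0,1\}$ with mass $1-q$ at zero. For $0<q\le1$ and $0\le h\le a(1/q)\wedge q^{-1/2}$, let $\pi_{q,h}$ be the law of
$$
\zeta=\sqrt2\,\kappa+h\omega,\qquad\text{where }\kappa\sim\Lambda_{(1-qh^2)/2}\text{ and }\omega\sim\Lambda_q\text{ are independent}.
$$
This law has mean zero and variance one. We always have $|\zeta|\le3a(1/q)$, and $|\zeta|\le\sqrt2$ with probability at least $1-q$. Thus $\mathbb E|\zeta/3|^\alpha\le2$ in the finite moment case, and $\mathbb E\exp(|\zeta/3|^\alpha)\le2e<2^3$ in the sub-Weibull case. Using Jensen's inequality in the latter case, $\pi_{q,h}$ is in the noise class once $K\ge3^{1+1/\alpha}$.

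In both constructions below, columns $2,\dots,n$ have zero mean and the same admissible noise law under $P_0$ and $P_1$. Only the first column then matters, and $\theta$ lies in the alternative if $\|\theta_1\|_0\le s$ and $\|\theta_1\|^2\ge2\rho^2$. From now on, $\kappa$ and $\omega$ denote $p$-vectors with i.i.d. entries.

**Claim (ii).** For $p<16$ this follows from claim (i), so assume $p\ge16$. Take $q:=4/p$ and $h:=a(p/4)\wedge\sqrt{p/4}\gtrsim a(p)$. Under both hypotheses, give $E_1$ independent $\pi_{q,h}$ entries. Under $P_1$, let $\theta_1:=h\sigma e_J$, with $J$ uniform on $\{1,\dots,p\}$. Then $\mathrm{TV}(P_0,P_1)$ is at most the distance between the laws of $\omega$ and $\omega+\sigma e_J$.

Let $\omega^+$ be obtained from $\omega$ by replacing its $J$th entry with $\sigma$. It differs from $\omega+\sigma e_J$ with probability $q\le1/4$. The law of $\omega^+$ has density $y\mapsto\|y\|_0/(pq)$ with respect to that of $\omega$. Their $\chi^2$ divergence is therefore
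$$
\operatorname{Var}(\|\omega\|_0)/(pq)^2\le1/(pq)=1/4 .
$$
Hence $\mathrm{TV}(P_0,P_1)\le1/4+1/4$, and (11) gives $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ for $\rho^2\le h^2/2$.

**Claim (iii).** Take $q:=s/(2p)$ and $h^2:=a^2(p/s)\wedge\{\sqrt p/(2s)\}$, so that $h\le a(1/q)$ and $qh^2\le1/(4\sqrt p)$. Under $P_0$, give $E_1$ independent $\pi_{q,h}$ entries. Under $P_1$, give it independent $\pi_{q,0}$ entries, and let $\theta_1:=h\omega$ with $\omega\sim\Lambda_q^{\otimes p}$.

In both cases $X_1=\sqrt2\,\kappa+h\omega$. The only difference is that the entries of $\kappa$ have law $\Lambda_{(1-qh^2)/2}$ under $P_0$ and $\Lambda_{1/2}$ under $P_1$. Since $\chi^2(\Lambda_{(1-y)/2}\|\Lambda_{1/2})=y^2$,
$$
\mathrm{TV}(P_0,P_1)\le\tfrac12\sqrt{(1+q^2h^4)^p-1}\le\tfrac12\sqrt{e^{1/16}-1}<\tfrac14 .
$$
By Chebyshev's inequality, $s/4\le\|\omega\|_0\le3s/4$ except with probability at most $8/s\le1/4$. Now (11) gives $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ for $\rho^2\le sh^2/8$, which proves the claim. ∎

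#### A.2.2 Proof of Theorem 1(b)

A sum of two terms is at most twice their maximum, so it suffices to treat $v_{\rm Gauss}$ and $v_{\rm tail}$ separately. Proposition 5(i) covers the first. If $s<32$, then $v_{\rm tail}\le32a^2(p)$. If $\nu>1/2$, then $v_{\rm tail}\le p^\nu=a^2(p)$. Proposition 5(ii) covers both of these cases. The remaining case, $s\ge32$ and $\nu=1/2$, is Proposition 5(iii). ∎

## B Auxiliary results

The first lemma contains the classical symmetrisation inequality and a form of the inequality of von Bahr and Esseen (1965).

**Lemma 6.** *For independent integrable random variables $A_1,\dots,A_N$ and a convex function $f\ge0$,*
$$
\mathbb Ef\Bigl(\sum_i(A_i-\mathbb EA_i)\Bigr)\le\mathbb Ef\Bigl(2\sum_i\sigma_iA_i\Bigr).
$$
*Consequently, if $1/2\le\nu\le1$ and $\zeta_1,\dots,\zeta_N$ are independent with $\mathbb E\zeta_i^2=1$ and $\mathbb E|\zeta_i|^{2/\nu}\le M$, then*
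$$
\mathbb E\Bigl|\sum_i\zeta_i^2-N\Bigr|\le2(NM)^\nu .
$$

*Proof.* Let $(A_i')$ be an independent copy of $(A_i)$. By Jensen's inequality and the symmetry of $A_i-A_i'$, the left-hand side of the first claim is at most $\mathbb Ef\{\sum_i\sigma_i(A_i-A_i')\}$. The argument of $f$ is the average of $2\sum_i\sigma_iA_i$ and $-2\sum_i\sigma_iA_i'$, which have the same law. Convexity gives the first claim.

Now take $A_i=\zeta_i^2$ and $f=|\cdot|$. The left-hand side of the second claim is at most
$$
2\,\mathbb E\Bigl|\sum_i\sigma_i\zeta_i^2\Bigr|\le2\,\mathbb E\Bigl(\sum_i\zeta_i^4\Bigr)^{1/2}\le2\,\mathbb E\Bigl(\sum_i|\zeta_i|^{2/\nu}\Bigr)^{\nu}\le2(NM)^\nu .
$$
These steps use, in order, Cauchy–Schwarz over the signs, monotonicity of sequence norms with $1/\nu\le2$, and Jensen's inequality with $\nu\le1$. ∎

**Lemma 7.** *If $v>0$ and $\mathbb Ee^{\lambda T}\le e^{\lambda^2v/2}$ for all real $\lambda$, then $\mathbb E\,\eta_b^2(2T)\le16\,v\,e^{-b^2/(8v)}$ for all $b\ge0$.*

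*Proof.* The Chernoff bound gives $\mathbb P(|2T|>y)\le2e^{-y^2/(8v)}$ for $y\ge0$. Therefore
$$
\mathbb E\,\eta_b^2(2T)=\int_0^\infty2y\,\mathbb P(|2T|>b+y)\,dy\le4e^{-b^2/(8v)}\int_0^\infty ye^{-y^2/(8v)}\,dy=16\,v\,e^{-b^2/(8v)},
$$
as required. ∎
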